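# The Price of Robustness in Conditional Factor Models with Omitted Characteristics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile regression makes the estimation of conditional factor models robust to heavy tails. Least squares is robust to something else, namely characteristics that move the loadings but are left out of the regression. This paper asks whether an estimator can have both properties when the number of dates is fixed. We first show that omitted characteristics can create arbitrary spurious median factors. We then propose an estimator based on characteristic functions and determine the minimax rate for the factor space up to constants. For independent errors with unrestricted tails, the rate is $N^{-1/2}\log N/\log\log N$. It is $\sqrt{\log\log N/N}$ for Cauchy errors and $\sqrt{\log\log\log N/N}$ for $t_2$ errors. For symmetric stable errors it is $N^{-1/2}$ if and only if the index is below one or equal to two. If the errors are only conditionally symmetric, with tail index $\nu<2$, the rate slows to $N^{-\nu/(2+\nu)}$.

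## 1. Introduction

A conditional factor model lets the intercept and the loadings of an asset move with its characteristics (Kelly, Pruitt and Su, 2019). The regressed-PCA of Chen, Roussanov and Wang (2021) runs a cross-sectional least squares regression at each date and applies principal component analysis (PCA) to the coefficients. Because individual returns have heavy tails, Chen (2022) replaces least squares with quantile regression. The resulting QR-PCA needs no moments and works with a fixed number of dates. It gives up linearity, however, and linearity is what protects least squares when the list of characteristics is incomplete. Incomplete lists are the rule: the three specifications in Chen (2022) use 36, 18 and 12 characteristics for the same returns.

We therefore consider the model
$$
y_{it}=\alpha(z_{it},w_{it})+\beta(z_{it},w_{it})'f_t+\varepsilon_{it},\qquad i\le N,\ t\le T. \tag{1}
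$$
Here $y_{it}$ is a return, $z_{it}$ collects the observed characteristics, $w_{it}$ collects the omitted ones, and $f_t\in\mathbb R^K$ is latent. We ask how well the factors can be estimated when $T$ is fixed, $w_{it}$ is unobserved and $\varepsilon_{it}$ has heavy tails.

Our first contribution is to show that the QR-PCA does not solve this problem. Even with independent symmetric errors, omitted characteristics can move the conditional medians in any sufficiently small prescribed way, while leaving the conditional means of the loadings unchanged. The medians then follow an exact quantile factor model whose extra factors play no role in (1).

Our second contribution is an estimator that does solve it, together with matching lower bounds. If the errors have tail index $\nu$, the minimax mean squared error for the factor space is of order
$$
\frac1N\int_1^{2L}s^{1-\nu}\,ds .
$$
This is the variance of an average of returns winsorized at a level $L$, and the content of the result is the value of $L$. Under conditional symmetry, $L=N^{1/(2+\nu)}$. Under independence, $L=\log N/\log\log N$. If the characteristic function of the errors also decays no faster than exponentially, $L$ falls to $\log\log N$. The lower bound under independence holds even when the error law is known and the omitted characteristics affect only a vanishing fraction of the observations.

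Earlier work treats the two difficulties separately. Unexplained loadings are allowed by Fan, Liao and Wang (2016) and by Chen, Roussanov and Wang (2021, Section 2.2 of the 2023 version), who use least squares and need moments. Ma, Linton and Gao (2021), Chen (2022) and Chen, Dolado, Gonzalo and Pan (2023) allow heavy tails, but impose the factor structure on quantiles given the observed characteristics. Chen, Dolado and Gonzalo (2021), Cen, Yan and Cho (2026) and Liu (2026) dispense with moments in static models with large $T$. Liu (2026) also gives a minimax bound for that setting, and shows that a common shock to the errors can act as an extra quantile factor. Omitted variables in a single quantile regression are studied by Angrist, Chernozhukov and Fernández-Val (2006). We know of no earlier consistent estimator for (1) with fixed $T$ and errors without a mean, and of no lower bound for this problem.

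Several of our tools come from other fields. The estimating equation is the cross-relation of multichannel blind deconvolution (Xu, Liu, Tong and Kailath, 1995). The link between dates resembles tomography with unknown angles (Basu and Bresler, 2000), and we use the switching components of discrete tomography (Herman and Kuba, 1999). The upper bound uses the classical convolution of uniform laws (Hörmander, 1990, Section 1.3). The lower bound combines duality, in the spirit of Polyanskiy and Wu (2019), with the argument of Bang (1953) for quasianalytic functions; see Nazarov, Sodin and Volberg (2004). The three cases in (6) below mirror the Markov–Bernstein inequalities for exponential weights (Nevai and Totik, 1986; Lubinsky, 2007).

Section 2 defines the estimator. Section 3 treats spurious factors, the rate of convergence and the lower bound. Section 4 covers conditionally symmetric errors, Section 5 the number of factors, and Section 6 Student and stable errors. Section 7 concludes, and the appendices contain the proofs.

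We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{TV}$ for total variation, and $\delta_x$ for a point mass. A hat always denotes a Fourier transform, $\hat\mu(u)=\int e^{\mathrm iux}d\mu(x)$, and estimators carry a tilde. Let $M_T=I_T-1_T1_T'/T$. Positive constants $c$ and $C$ do not depend on $N$, and $\asymp$ means equality up to such constants. All statements are for large $N$.

## 2. The CF-PCA

Put $\lambda_{it}=(\alpha(z_{it},w_{it}),\beta(z_{it},w_{it})')'$, $g_t=(1,f_t')'$ and $x_{it}=\lambda_{it}'g_t$, so that $y_{it}=x_{it}+\varepsilon_{it}$. Since $w_{it}$ is unobserved, a model is described by the nonrandom matrix $F=(f_1,\dots,f_T)'$ and the law of $\{(z_{it},\lambda_{it},\varepsilon_{it})\}_{t\le T}$. An invertible affine change of the factors can be absorbed in $\lambda_{it}$. Our target is therefore $\Pi(F)$, the orthogonal projection onto the column space of $M_TF$.

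Fix functions $\phi=(\phi_1,\dots,\phi_J)'$ with $|\phi_j|\le1$. They need not approximate the loadings well. If the law of $(z_{it},\lambda_{it})$ does not change with $t$, then
$$
\theta_t\equiv\operatorname{Cov}(\phi(z_{it}),x_{it})=a+Bf_t,\qquad (a,B)\equiv\operatorname{Cov}(\phi(z_{it}),\lambda_{it}). \tag{2}
$$
So $\Theta=(\theta_1,\dots,\theta_T)$ satisfies $\Theta M_T=BF'M_T$, whatever has been omitted. It remains to estimate $\theta_t$ without using moments of $y_{it}$.

Fix $j$ and $t$, and let $\varepsilon_{it}$ be independent of $(z_{it},\lambda_{it})$ with unknown law $k$. Let $G_0$ be the law of $x_{it}$, and let $H_0(\cdot)=\operatorname{Cov}(\phi_j(z_{it}),1\{x_{it}\in\cdot\})$. The signed measure $H_0$ has mass zero, total variation at most one, and first moment $\theta_{jt}$. By independence,
$$
A(u)\equiv Ee^{\mathrm iuy_{it}}=\hat k(u)\hat G_0(u),\qquad D(u)\equiv\operatorname{Cov}(\phi_j(z_{it}),e^{\mathrm iuy_{it}})=\hat k(u)\hat H_0(u). \tag{3}
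$$
Hence $D\hat G_0-A\hat H_0=0$, an equation in which $k$ does not appear.

Let $A_N$ and $D_N$ be the corresponding sample mean and sample covariance, with divisor $N$. For a tuning parameter $L\ge1$, define
$$
\|q\|_L^2=\int|q(u)|^2\frac{L^3\,du}{(1+L^2u^2)^2}. \tag{4}
$$
Let $R$ be a known bound on $|x_{it}|$, and take $N+1$ equally spaced points from $-R$ to $R$. We solve
$$
\min_{G,H}\ \|D_N\hat G-A_N\hat H\|_L^2 \tag{5}
$$
over probability measures $G$ and signed measures $H$ on this grid, where $H$ has mass zero and $\|H\|_{TV}\le1$. This is a convex quadratic program. Given a solution $(\tilde G,\tilde H)$, set $\tilde\theta_{jt}=\int x\,d\tilde H(x)$ and $\tilde\Theta=(\tilde\theta_{jt})$. Let $\tilde\Pi$ be the projection onto the $K$ leading right singular vectors of $\tilde\Theta M_T$. We call the procedure the CF-PCA, after its use of characteristic functions.

**Remark 2.1.** The errors need not be symmetric or centered, and their law may change freely with $t$. A factor on which all assets load equally is thus treated as part of the error.

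**Remark 2.2.** The upper bounds use stationarity only through (2). Some restriction of this kind is needed. Chen, Roussanov and Wang (2021, Section 3.1 of the 2023 version) show that a changing relation between omitted and observed characteristics is confounded with the factors.

## 3. Asymptotic Analysis

Throughout, $T$, $K$ and $J$ are fixed, and $K$ is known until Section 5.

### 3.1 Spurious Median Factors

We begin with the effect of omitted characteristics on conditional medians.

**Theorem 3.1.** *Let $f_1,\dots,f_T$ be distinct, and let the errors be normal or Student and independent of $(z_{it},\lambda_{it})$. Fix $\rho>0$ and a measurable $\lambda_0(z)=(\alpha_0(z),\beta_0(z)')'$. There is $\rho'>0$ with the following property. For all measurable $d_1(\cdot),\dots,d_T(\cdot)$ bounded by $\rho'$, there is a conditional law of $\lambda_{it}$ given $z_{it}$, common to all dates, such that*
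$$
\|\lambda_{it}-\lambda_0(z_{it})\|\le\rho,\qquad E[\lambda_{it}\mid z_{it}]=\lambda_0(z_{it}),
$$
$$
\operatorname{Median}(y_{it}\mid z_{it})=\alpha_0(z_{it})+\beta_0(z_{it})'f_t+d_t(z_{it}).
$$

For example, let $\lambda_0$ be linear in $\phi$, choose any series $h_t$, and take $d_t(z)=\phi(z)'B_1h_t$ with $B_1$ small. The medians then obey the model of Chen (2022) with no sieve error and with factors $(f_t,h_t)$. Under the rank conditions of that paper, the QR-PCA recovers $h_t$ along with $f_t$. Other choices of $d_t$ displace the factors without changing their number, or create a median intercept when $\alpha_0=0$.

This does not contradict the theorems of Chen (2022), which concern quantile factors given $z_{it}$. It shows that those factors need not be the factors in (1). Chen (2022, Section 7.2) suggests that misspecified functional forms may add factors at extreme quantiles. By Theorem 3.1, omitted characteristics can do so at the median, and a richer sieve does not help.

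### 3.2 Rate of Convergence

Fix a constant $C_0$. We use the following assumptions.

**Assumption 3.1** (Loadings and factors). *(i) The series $\{(z_{it},\lambda_{it},\varepsilon_{it})\}_{t\le T}$ are i.i.d. across $i$. (ii) The law of $(z_{it},\lambda_{it})$ does not depend on $t$. (iii) $\|\lambda_{it}\|\le C_0$ and $\|g_t\|\le C_0$. (iv) The $K$th singular value of $BF'M_T$ is at least $1/C_0$.*

Dependence over time is unrestricted. By (iii) we may take $R=C_0^2$. Condition (iv) asks that the observed characteristics be correlated with the loadings in every direction.

**Assumption 3.2** (Independent errors). *For given $\nu\ge0$ and $\gamma\in(0,\infty]$, and for each $t$: (i) $\varepsilon_{it}$ is independent of $(z_{it},\lambda_{it})$. (ii) $P(|\varepsilon_{it}|>C_0s)\le s^{-\nu}/4$ for $s\ge1$. (iii) If $\gamma<\infty$, then $|Ee^{\mathrm iu\varepsilon_{it}}|\ge\frac18\exp(-|C_0u|^\gamma)$ for all $u$.*

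For $\nu=0$, condition (ii) only fixes the scale and leaves the tails free. For $\gamma=\infty$, condition (iii) is void. Let $\mathcal P(\nu,\gamma)$ be the class of models satisfying both assumptions. Define
$$
L_N(\gamma)=\begin{cases}1,&\gamma<1,\\ \log\log N,&\gamma=1,\\ (\log N/\log\log N)^{1-1/\gamma},&1<\gamma\le\infty,\end{cases} \tag{6}
$$
and $v_\nu(L)=\int_1^{2L}s^{1-\nu}ds$. The latter is of order $L^{2-\nu}$, $\log(2L)$ or $1$ according as $\nu<2$, $\nu=2$ or $\nu>2$.

**Theorem 3.2.** *Let $L=L_N(\gamma)$ in (5). Then, uniformly over $\mathcal P(\nu,\gamma)$,*
$$
E\|\tilde\Theta-\Theta\|^2+E\|\tilde\Pi-\Pi(F)\|^2\le C\,\frac{v_\nu(L)}{N}.
$$

The estimator does not use $\nu$. Since $\mathcal P(\nu,\gamma)\subset\mathcal P(\nu,\infty)$, the choice $L=\log N/\log\log N$ is always valid. With that choice the CF-PCA is root-$N$ consistent when $\nu>2$, and it loses at most a factor $\log N/\log\log N$ however heavy the tails are.

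### 3.3 Lower Bound

For a class $\mathcal P$ of models, define the minimax risk
$$
\mathcal R_N(\mathcal P)=\inf_{\check\Pi}\sup_{\mathcal P}E\|\check\Pi-\Pi(F)\|^2,
$$
where $\check\Pi$ ranges over all functions of $\{(y_{it},z_{it})\}_{i\le N,t\le T}$. If $T=K+1$, then $\Pi(F)=M_T$ is known, so we take $T\ge K+2$.

Fix a *reference model*. This consists of a matrix $F^0$ with distinct rows and a law for $\{(z_{it},\lambda^0_{it})\}_{t\le T}$ that satisfy Assumption 3.1(ii)–(iv) with a constant smaller than $C_0$. It may be correctly specified, with $\lambda^0_{it}$ a function of $z_{it}$.

Given a density $k$ and $\rho>0$, let $\mathcal M(k,\rho)$ consist of the models satisfying Assumption 3.1 in which the errors are i.i.d. with density $k$, independent of everything else, and
$$
\|F-F^0\|\le\rho,\qquad\lambda_{it}=\lambda^0_{it}+\xi_{it},\qquad\|\xi_{it}\|\le\rho,\qquad P(\xi_{it}\ne0)\le N^{-1/4}.
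$$

**Assumption 3.3** (Error density). *The density $k$ is even, positive and infinitely differentiable. For some $C_1\ge2$ and $\gamma\in(0,\infty]$: (i) $k(x')\le C_1k(x)$ whenever $1+|x|\le2(1+|x'|)$. (ii) $|k^{(m)}|\le C_1^m(m!)^{1/\gamma}k$ for all $m\ge1$.*

Condition (i) holds for densities with power tails, and (ii) measures smoothness. Put $V(L)=1+\int_{-L}^Lx^2k(x)dx$.

**Theorem 3.3.** *Fix a reference model.*

*(A) Under Assumption 3.3, for every $\rho>0$,*
$$
\mathcal R_N(\mathcal M(k,\rho))\ge c\,\frac{V(L_N(\gamma))}{N}.
$$
*The constant $c$ and the required size of $N$ depend on $k$ only through $C_1$ and $\gamma$.*

*(B) For every $\nu\ge0$ and $\gamma\in(0,\infty]$, if $C_0$ is large enough, then*
$$
\mathcal R_N(\mathcal P(\nu,\gamma))\asymp\frac{v_\nu(L_N(\gamma))}{N}.
$$

Thus every logarithm in Theorem 3.2 is necessary. By part (A), the loss is present next to every reference model, and knowledge of $k$ does not remove it.

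The reason is geometric. Date $t$ reveals a noisy projection of the law of the loadings in the direction $g_t$. Locally, $T$ such projections are tied together only through their low-order moments. Any estimator of the factors must therefore estimate a moment, which is what heavy tails make difficult.

## 4. Conditionally Symmetric Errors

Independence excludes idiosyncratic volatility that depends on the characteristics, as in Remark 2.2 of Chen (2022). We now allow the whole error law to depend on observed and omitted characteristics.

**Assumption 4.1** (Symmetric errors). *The law of $\varepsilon_{it}$ given $(z_{it},\lambda_{it})$ is symmetric about zero, and Assumption 3.2(ii) holds.*

Let $\mathcal S(\nu)$ be the class of models satisfying Assumptions 3.1 and 4.1. Put $\psi_L(y)=\max\{-L,\min(y,L)\}$. In this section $\tilde\theta_t$ is the sample covariance of $\phi(z_{it})$ and $\psi_L(y_{it})$, and the PCA step is unchanged.

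**Theorem 4.1.** *Let $\nu\ge0$ and $L=N^{1/(2+\nu)}$. Uniformly over $\mathcal S(\nu)$,*
$$
E\|\tilde\Theta-\Theta\|^2+E\|\tilde\Pi-\Pi(F)\|^2\le C\,\frac{v_\nu(L)}N .
$$
*Given a reference model, and for $C_0$ large enough,*
$$
\mathcal R_N(\mathcal S(\nu))\asymp\frac{v_\nu(L)}{N}\asymp\begin{cases}N^{-2\nu/(2+\nu)},&\nu<2,\\ N^{-1}\log N,&\nu=2,\\ N^{-1},&\nu>2.\end{cases}
$$

With Cauchy-like tails the best rate is now $N^{-1/3}$. Without a tail condition there is no uniformly consistent estimator.

## 5. Estimating the Number of Factors

Neither first step uses $K$. Let $\tilde K$ be the number of singular values of $\tilde\Theta M_T$ that exceed $1/\log N$.

**Theorem 5.1.** *For the CF-PCA with $L=\log N/\log\log N$, $P(\tilde K=K)\to1$ uniformly over $\mathcal P(0,\infty)$. For the estimator of Section 4 with $\nu>0$, the same holds uniformly over $\mathcal S(\nu)$.*

In particular, $\tilde K$ does not count the spurious factors of Theorem 3.1.

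## 6. Student and Stable Errors

Let $\mathcal P_k$ be the class of models satisfying Assumption 3.1 whose errors are i.i.d. with density $k$ and independent of everything else.

**Proposition 6.1.** *Given a reference model, $N\mathcal R_N(\mathcal P_k)$ has the order shown in Table I. The CF-PCA with the stated $L$ attains it, with no other knowledge of $k$.*

**Table I.** Minimax mean squared error, multiplied by $N$

| Error law | $L$ | Order of $N\mathcal R_N(\mathcal P_k)$ |
|---|---|---|
| Student $t_\nu$, $0<\nu<2$ | $\log\log N$ | $(\log\log N)^{2-\nu}$ |
| Student $t_2$ | $\log\log N$ | $\log\log\log N$ |
| Student $t_\nu$, $\nu>2$ | $\log\log N$ | $1$ |
| Symmetric stable, index $\nu<1$ | $1$ | $1$ |
| Cauchy | $\log\log N$ | $\log\log N$ |
| Symmetric stable, index $1<\nu<2$ | $L_N(\nu)$ | $(\log N/\log\log N)^{(2-\nu)(\nu-1)/\nu}$ |
| Normal | $L_N(2)$ | $1$ |

The laws $t_1$, $t_2$ and $t_3$ in the simulations of Chen (2022) thus have three different rates. Within the stable family, heavier tails do not always make the problem harder. The rate is root-$N$ below index one, and it is slowest at index $\sqrt2$. A smaller index gives heavier tails, but it also gives a more slowly decaying characteristic function.

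## 7. Conclusion

Median regression protects a conditional factor model against heavy tails but exposes it to omitted characteristics. Protection against both costs at most a logarithmic factor when the errors are independent of the characteristics. It costs a power of $N$ when they are only conditionally symmetric with tail index below two. We have determined both costs up to constants. Our results assume bounded loadings, and they do not provide limit distributions or a data-driven choice of $L$.

## Appendix A. Proof of Theorem 3.1

Let $\Psi+1/2$ be the error distribution function. Then $\Psi$ is odd, strictly increasing, bounded and real analytic. Let $\xi$ be uniform on the ball of radius $\rho$ in $\mathbb R^{K+1}$. For $d\in\mathbb R^T$, put
$$
W_d(\xi)=\big(1,\ \xi',\ \Psi(d_1-\xi'g_1),\ \dots,\ \Psi(d_T-\xi'g_T)\big)'.
$$

The entries of $W_0$ are linearly independent on the ball. To see this, suppose that $\sum_sc_s\Psi(\xi'g_s)$ is affine there, and fix $t$. For $s\ne t$, the vectors $g_s$ and $g_t$ are linearly independent, so there is $b_s$ with $b_s'g_s=0$ and $b_s'g_t=1$. Differentiate once along each $b_s$ and twice along the first axis. This gives $c_t\Psi^{(T+1)}(\xi'g_t)=0$ on the ball. Since $\Psi$ is analytic and not a polynomial, $c_t=0$.

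Hence $\Gamma_d=E[W_dW_d']$ is invertible for small $d$. By symmetry, $EW_0$ equals the first unit vector $\iota$. The function
$$
\omega_d(\xi)=1+W_d(\xi)'\Gamma_d^{-1}(\iota-EW_d)
$$
is continuous in $d$ and tends to one uniformly as $d\to0$. It is therefore positive when $\max_t|d_t|\le\rho'$, for some $\rho'>0$.

By construction, $E[\omega_dW_d]=\iota$. So $\omega_d$ is a density relative to the uniform law, and under it $\xi$ has mean zero and $P(\xi'g_t+\varepsilon_{it}\le d_t)=1/2$ for every $t$. Given $z_{it}=z$, draw $\xi$ from $\omega_{d(z)}$ and set $\lambda_{it}=\lambda_0(z)+\xi$. ∎

## Appendix B. Proof of Theorem 3.2

### B.1 Proof of Theorem 3.2

Fix $j$ and $t$, drop these subscripts, and put $W=e^{\mathrm iuy}-1$. With bars denoting sample means, $A_N-A=\bar W-EW$ and
$$
D_N-D=(\overline{\phi W}-E\phi W)-\bar\phi(\bar W-EW)-(\bar\phi-E\phi)EW. \tag{B.1}
$$
Each of these four terms has second moment at most $E|W|^2/N$. Moreover,
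$$
|W|^2\le\min(u^2y^2,4)\le(u^2+4L^{-2})\min(y^2,L^2).
$$
The function $u^2+4L^{-2}$ integrates against the weight in (4) to a constant free of $L$. Assumption 3.2(ii) and $|x|\le R$ give $E\min(y^2,L^2)\le Cv_\nu(L)$. Hence $Z_N=\|A_N-A\|_L+\|D_N-D\|_L$ satisfies
$$
EZ_N^2\le Cv_\nu(L)/N. \tag{B.2}
$$

Rounding $x$ to the grid maps $(G_0,H_0)$ to a feasible pair and changes each Fourier transform by at most $R|u|/N$. At that pair, $\|D\hat G-A\hat H\|_L\le C/N$. At any feasible pair $|\hat G|,|\hat H|\le1$, so replacing $(A,D)$ by $(A_N,D_N)$ changes this norm by at most $Z_N$. Let $\Delta=H_0*\tilde G-G_0*\tilde H$. By (3) and the optimality of $(\tilde G,\tilde H)$,
$$
\|\hat k\hat\Delta\|_L\le2Z_N+C/N.
$$
The measure $\Delta$ is supported in $[-2R,2R]$, has $\|\Delta\|_{TV}\le2$, and has first moment $\theta_{jt}-\tilde\theta_{jt}$. Lemma B.1 and (B.2) give the bound for $\tilde\Theta$.

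By Weyl's inequality, $\|\tilde\Theta M_T(I-\tilde\Pi)\|\le\|\tilde\Theta-\Theta\|$. The row space of $\Theta M_T$ is the range of $\Pi(F)$, and both projections have rank $K$. So Assumption 3.1(iv) yields
$$
\|\tilde\Pi-\Pi(F)\|=\|\Pi(F)(I-\tilde\Pi)\|\le C_0\|\Theta M_T(I-\tilde\Pi)\|\le2C_0\|\tilde\Theta-\Theta\|. \tag{B.3}
$$
This gives the bound for $\tilde\Pi$. ∎

### B.2 Auxiliary Lemma

**Lemma B.1.** *Let the law $k$ satisfy Assumption 3.2(ii)–(iii), and let $L=L_N(\gamma)$. For every signed measure $\Delta$ on $[-2R,2R]$ with $\|\Delta\|_{TV}\le2$,*
$$
\Big|\int x\,d\Delta(x)\Big|\le C\mathcal E,\qquad\text{where }\ \mathcal E=\|\hat k\hat\Delta\|_L+N^{-1/2}.
$$

**Proof.** Multiplying $L$ by a constant changes the norm (4) by a bounded factor. We may therefore rescale $x$ so that Assumption 3.2 holds with $C_0=1$. Part (ii) then gives $|\hat k(u)|\ge\frac34\cos1-\frac14>\frac18$ for $|u|\le1$. This replaces (iii) when $\gamma=\infty$.

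Let
$$
n=\lceil\log N\rceil\ \text{ if }\gamma\le1,\qquad n=\Big\lceil\frac{\log N}{(1-1/\gamma)\log\log N}\Big\rceil\ \text{ if }\gamma>1,
$$
and put $U=n^{1/\gamma}$. In every case $\sum_{m\le n}m^{-1/\gamma}\asymp L$.

*Step 1.* We show that, for some constant $C_*$,
$$
|\hat\Delta(u)|\le\mathcal E\,(C_*|u|/U)^n\qquad\text{for }|u|\ge U. \tag{B.4}
$$
If $\gamma\le1$, this follows from $|\hat\Delta|\le2\le2e^n\mathcal E$.

Let $\gamma>1$, and let $P$ be the Taylor polynomial of $\hat\Delta$ at zero of degree $n-1$. Since $(U/n)^n=N^{-1+o(1)}\le\mathcal E$, we have for all $u$
$$
|\hat\Delta(u)-P(u)|\le\frac{2(2R|u|)^n}{n!}\le\mathcal E\,(C|u|/U)^n. \tag{B.5}
$$
On $[-U,U]$ we have $|\hat k|\ge e^{-n}/8$. The weight in (4) is at least $cn^{-4}$ there, because $LU\asymp n$. With (B.5), this gives $\int_{-U}^U|P|^2\le C^n\mathcal E^2$.

Expand $P(Us)$ in Legendre polynomials. The $m$th of these is at most $(2|s|)^m$ in modulus for $|s|\ge1$. Hence $|P(u)|\le\mathcal E(C|u|/U)^n$ for $|u|\ge U$, and (B.5) gives (B.4).

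*Step 2.* Let $b=\max(e,2C_*)$. Let $\eta$ be the convolution of the uniform laws on $[-bm^{-1/\gamma},bm^{-1/\gamma}]$ for $m=1,\dots,n$. Then
$$
|\hat\eta(u)|\le\prod_{m\le n}\min\Big\{1,\frac{m^{1/\gamma}}{b|u|}\Big\}.
$$
If $|u|\le U$ and $\gamma<\infty$, the factors with $m\le|u|^\gamma$ are at most $1/e$. So $|\hat\eta(u)|\le e^{1-|u|^\gamma}\le8e|\hat k(u)|$. If $|u|\le U$ and $\gamma=\infty$, then $|\hat\eta(u)|\le1\le8|\hat k(u)|$. If $|u|\ge U$, then $|\hat\eta(u)|\le(U/(b|u|))^n$. Together with (B.4), these bounds give
$$
|\hat\eta\hat\Delta|\le8e|\hat k\hat\Delta|+2^{-n}\mathcal E\qquad\text{on }\mathbb R. \tag{B.6}
$$

*Step 3.* The measure $\eta*\Delta$ has the same first moment as $\Delta$. It is supported in $[-\ell,\ell]$, where $\ell=2R+b\sum_{m\le n}m^{-1/\gamma}\asymp L$. Fix a Schwartz function $\kappa$ with $\hat\kappa(x)=x$ on $[-1,1]$. Then
$$
\int x\,d\Delta=\int\ell\,\hat\kappa(x/\ell)\,d(\eta*\Delta)(x)=\int\ell^2\kappa(\ell u)\,\hat\eta(u)\hat\Delta(u)\,du.
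$$
By (B.6) and the Cauchy–Schwarz inequality, the modulus of this integral is at most
$$
8e\,\|\hat k\hat\Delta\|_\ell\Big(\int|\kappa(s)|^2(1+s^2)^2ds\Big)^{1/2}+\ell\,2^{-n}\mathcal E\int|\kappa|.
$$
Since $\ell\asymp L$ and $\ell\le Cn$, this is at most $C\mathcal E$. ∎

## Appendix C. Proof of Theorem 3.3

Write $L=L_N(\gamma)$ and $\|q\|_k^2=\int q^2/k$. For a measure $\mu$ on $\mathbb R^{K+1}$, let $\mu_t$ be its image under $\xi\mapsto\xi'g_t$, where $g_t$ is formed from $F^0$. Note that $V(L)\le2\log^2N$.

With $p=\log_2C_1$, Assumption 3.3(i) implies
$$
k(x+s)\le C_1(1+|s|)^pk(x),\qquad k*k\le2C_1k,\qquad V(2s)\le8C_1V(s). \tag{C.1}
$$
The first bound follows by iterating (i), since $1+|x|\le(1+|s|)(1+|x+s|)$. The second holds because one of $|s|$ and $|x-s|$ is at least $|x|/2$. The third follows from $k(2x)\le C_1k(x)$.

### C.1 Proof of Theorem 3.3

**(A)** We may take $\rho$ as small as we wish. Since $T\ge K+2$, the vectors $g_t$ are linearly dependent. Relabel the dates so that $\sum_tc_tg_t=0$ with $c_T=1$, and write $\mathbf c=(c_1,\dots,c_T)'$.

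Let $F^1$ be $F^0$ with $\zeta\in(0,1]$ added to the first entry of $f_T$. Then $\Pi(F^0)\mathbf c=0$, while the first column of $M_TF^1$ is bounded and has inner product $\zeta$ with $\mathbf c$. Hence
$$
\|\Pi(F^1)-\Pi(F^0)\|\ge c\zeta. \tag{C.2}
$$

Take $\zeta=c_*\sqrt{V(L)/N}$ with $c_*$ small, and put $\omega=N^{-1/4}$. Let $\mu$ be the measure in Lemma C.1. Let $\bar\mu$ be a probability measure on the ball of radius $\rho$ with $|\mu|\le N^{1/8}\bar\mu$. Write $\beta^0_{it}$ for the reference loading on the first factor. Given the reference series, draw the $\xi_{it}$ independently over $t$ as follows.

- In Model 0, the factors are $F^0$ and $\xi_{it}\sim(1-\omega)\delta_0+\omega\bar\mu+\zeta\beta^0_{it}\mu$.
- In Model 1, the factors are $F^1$ and $\xi_{it}\sim(1-\omega)\delta_0+\omega\bar\mu$.

The first law is a probability measure, because $\mu$ has mass zero and $C_0\zeta N^{1/8}\le\omega$. In each model the same rule is used at all dates, so Assumption 3.1(ii) holds. The slack in the reference model gives (iii) and (iv). Both models therefore lie in $\mathcal M(k,\rho)$.

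Condition on the reference series of one asset. Its returns are then independent over $t$. For $t<T$ they have the same law in both models, since $\mu_t=0$. With $d=\zeta\beta^0_{iT}$, the densities of $y_{iT}-\lambda^{0\prime}_{iT}g_T$ are
$$
p_0=(1-\omega)k+\omega\,k*\bar\mu_T+d\,k*\mu_T,
$$
$$
p_1(y)=(1-\omega)k(y-d)+\omega\int k(y-\xi'g_T-d-\zeta\xi_2)\,d\bar\mu(\xi),
$$
where $\xi_2$ is the second coordinate of $\xi$. By Taylor's theorem, Assumption 3.3(ii) and (C.1),
$$
|p_0-p_1-d(k'+k*\mu_T)|\le C(\zeta^2+\omega\zeta)k,\qquad p_1\ge ck.
$$
Lemma C.1 now gives
$$
\int\frac{(p_0-p_1)^2}{p_1}\le C\zeta^2\Big(\frac1{V(L)}+\zeta^2+\omega^2\Big)\le\frac{Cc_*^2}{N}.
$$
So the Kullback–Leibler divergence between the two laws of the full sample is at most $Cc_*^2$. For small $c_*$, their total variation distance is at most $1/2$. Le Cam's two-point bound and (C.2) give $\mathcal R_N\ge c\zeta^2$, which proves (A).

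**(B)** The upper bound is Theorem 3.2. For $\nu\le2$ and $\gamma\ge1$, the lower bound follows from (A) and Lemma C.3.

In the remaining cases the claim is $\mathcal R_N\ge c/N$. Take $\xi_{it}=0$ in both models, $\zeta=c_*N^{-1/2}$, and Laplace errors. These errors satisfy Assumption 3.2 for large $C_0$, and a shift by $d$ has Kullback–Leibler divergence $O(d^2)$. The claim then follows from (C.2). We call this the *parametric bound*; it also holds for normal errors. ∎

### C.2 Auxiliary Lemmas

**Lemma C.1.** *Under Assumption 3.3, there is a signed measure $\mu$ of mass zero on the ball of radius $\rho$ in $\mathbb R^{K+1}$ such that*
$$
\|\mu\|_{TV}\le N^{1/8},\qquad\mu_t=0\ \text{ for }t<T,\qquad\|k'+k*\mu_T\|_k\le CV(L)^{-1/2}.
$$

**Proof.** Let $r=T-1$ and $s=1/\log N$. Take $\pi$ from Lemma C.2 with radius $\rho/2$, and let $\pi^\circ$ be $\pi$ placed on the first coordinate axis. For $t<T$, choose $b_t$ with $b_t'g_t=0$ and $b_t'g_T=1$. Define
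$$
\mu=\pi^\circ*\frac{\delta_0-\delta_{sb_1}}{s}*\cdots*\frac{\delta_0-\delta_{sb_r}}{s}.
$$
This measure has mass zero and the required support, and $\|\mu\|_{TV}\le(2\log N)^rN^{1/9}\le N^{1/8}$. For $t<T$, the factor containing $b_t$ has image zero under $\xi\mapsto\xi'g_t$. So $\mu_t=0$.

Let $\eta$ be the law of a sum of $r$ independent uniform variables on $[0,s]$. Then $k*\mu_T=\eta*k^{(r)}*\pi$, and so
$$
k'+k*\mu_T=\eta*(k'+k^{(r)}*\pi)+(k'-\eta*k').
$$
By (C.1), translations by at most one are uniformly bounded in $\|\cdot\|_k$. The first term therefore has norm at most $CV(L)^{-1/2}$. The second is bounded pointwise by $Csk$, and $s\le CV(L)^{-1/2}$. ∎

**Lemma C.2.** *Under Assumption 3.3, for each integer $r\ge2$ and each $\rho>0$, there is a signed measure $\pi$ on $[-\rho,\rho]$ such that*
$$
\|\pi\|_{TV}\le N^{1/9},\qquad\|k'+k^{(r)}*\pi\|_k\le CV(L)^{-1/2}.
$$

**Proof.** If $\gamma<1$, take $\pi=0$. Let $\gamma\ge1$. We may decrease $\rho$ freely.

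*Step 1: duality.* For $\psi$ with $\int\psi^2k\le1$, put $h(x)=\int\psi(y)k(y-x)dy$. The dual formula for the distance from a point to a convex set in a Hilbert space gives
$$
\inf_\pi\|k'+k^{(r)}*\pi\|_k=\sup_\psi\Big\{|h'(0)|-N^{1/9}\max_{|x|\le\rho}|h^{(r)}(x)|\Big\},
$$
where $\pi$ ranges over the measures in the statement. Since $|h'(0)|\le C_1$, we need only consider those $\psi$ for which $q=h^{(r)}$ satisfies
$$
\max_{|x|\le\rho}|q(x)|\le C_1N^{-1/9}. \tag{C.3}
$$
It suffices to prove $h'(0)^2V(L)\le C$ for these $\psi$.

Let $n=\lfloor\log N/(20\log\log N)\rfloor$. By Assumption 3.3(ii), (C.1) and $(m+r)!\le2^{m+r}m!\,r!$, there is $C_2\ge1$, free of $\rho$, such that
$$
\max_{|x|\le n}|q^{(m)}(x)|\le\Lambda_m\equiv n^pC_2^{m+1}(m!)^{1/\gamma}\qquad\text{for all }m\ge0. \tag{C.4}
$$

*Step 2: the derivatives of $q$ at zero are small.* A polynomial of degree at most $2n$ that is bounded by one on $[-1,1]$ is bounded by $(1+\sqrt2)^{2n}\le6^n$ on the unit circle, by Bernstein's lemma. Its coefficients are then at most $6^n$. Apply this to the Taylor polynomial of $s\mapsto q(\rho s)$ of degree $2n-1$. By (C.3) and (C.4), for $m\le n$,
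$$
|q^{(m)}(0)|\le m!\,\rho^{-m}6^n\Big(C_1N^{-1/9}+\frac{\Lambda_{2n}\rho^{2n}}{(2n)!}\Big).
$$
The first term is at most $e^{-n}/2$, because $(6en/\rho)^n=N^{1/20+o(1)}$. Since $\gamma\ge1$, we have $\Lambda_{2n}/(2n)!\le C_2^{2n}\Lambda_m/m!$. So the second term is at most $(6C_2^2\rho)^n\Lambda_m$. Taking $\rho\le(12eC_2^2)^{-1}$ gives
$$
|q^{(m)}(0)|\le e^{-n}\Lambda_m\qquad\text{for }m\le n. \tag{C.5}
$$

*Step 3: smallness propagates.* This is Bang's argument. Say that $x$ has *level* $l$ if $|q^{(m)}(x)|\le e^{m-l}\Lambda_m$ for all $m\le l$. By (C.5), the origin has level $n$.

Let $x$ have level $l\ge1$, let $|s|\le(eC_2l^{1/\gamma})^{-1}$, and let $x$ and $x+s$ lie in $[-n,n]$. For $m<l$, apply Taylor's theorem to $q^{(m)}$, and bound the remainder in $q^{(l)}$ by (C.4). Since $\Lambda_{m+j}\le\Lambda_m(C_2l^{1/\gamma})^j$ for $m+j\le l$,
$$
|q^{(m)}(x+s)|\le\sum_{j=0}^{l-m}e^{m+j-l}\Lambda_{m+j}\frac{|s|^j}{j!}\le e^{m-l}\Lambda_m\exp(eC_2l^{1/\gamma}|s|)\le e^{m-l+1}\Lambda_m.
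$$
So $x+s$ has level $l-1$.

Put $l_0=\lceil\sqrt n\rceil$ and $X=(eC_2)^{-1}\sum_{l_0<l\le n}l^{-1/\gamma}$. Then $cL\le X\le n$. By iteration, every point of $[-X,X]$ has level $l_0$, so $|h^{(r)}|\le e^{-\sqrt n}\Lambda_0$ there. If $P$ is the Taylor polynomial of $h$ at zero of degree $r-1$, then
$$
|h-P|\le n^re^{-\sqrt n}\Lambda_0\le1\qquad\text{on }[-X,X]. \tag{C.6}
$$

*Step 4: the slope is small.* By Jensen's inequality and (C.1),
$$
\int h^2k\le\int\psi^2\,(k*k)\le2C_1.
$$
With (C.6), this gives $\int_{-X}^XP^2k\le C$.

Norms on the polynomials of degree below $r$ are equivalent. After rescaling, this gives $\int_s^{2s}P^2\ge cP'(0)^2s^3$ for all $s>0$. On $[s,2s]$ the density $k$ varies by a factor of at most $C_1$, so
$$
\int_s^{2s}P^2k\ge c\,h'(0)^2\int_s^{2s}x^2k(x)dx.
$$
Summing over $s=X/2,X/4,\dots$ and using $|h'(0)|\le C_1$, we obtain $h'(0)^2V(X)\le C$. Finally, $V(X)\ge cV(L)$ by (C.1). ∎

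**Lemma C.3.** *Let $0\le\nu\le2$ and $1\le\gamma\le\infty$. There is a density $k$ with $V(L)\ge cv_\nu(L)$ that satisfies Assumption 3.3 and, for large $C_0$, Assumption 3.2(ii)–(iii). The density may depend on $N$, but the constants do not.*

**Proof.** For $\nu>0$, let $k_0$ be the $t_\nu$ density. For $\nu=0$, let $k_0$ be the mixture of the Cauchy densities with scales $1$ and $L$, with weights $0.9$ and $0.1$. In both cases $k_0$ satisfies Assumption 3.3(i), and
$$
k_0(x+s)\le C(1+|s|)^3k_0(x),\qquad\int_{-L}^Lx^2k_0\ge cv_\nu(L),\qquad\hat k_0(u)\ge ce^{-C|u|}. \tag{C.7}
$$
For the last bound in the Student case, write $k_0$ as a normal variance mixture with variance $S=\nu/\chi^2_\nu$. Then $\hat k_0(u)=Ee^{-Su^2/2}\ge e^{-|u|/2}P(\chi^2_\nu\ge\nu|u|)$.

Let $Q$ be the density proportional to $(\sin x/x)^6$, and put $Q_l(x)=lQ(lx)$. Define $k=k_0*\sum_{l\ge1}\omega_lQ_l$, with probabilities $\omega_l\propto e^{-l^\gamma}$ if $\gamma<\infty$, and $\omega_1=1$ if $\gamma=\infty$.

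Since $\sin x/x=\frac12\int_{-1}^1e^{\mathrm isx}ds$, this function and all its derivatives are bounded by $\min(1,2/|x|)$. Thus $|Q^{(m)}(x)|\le C6^m(1+|x|)^{-6}$. By (C.7), $k\asymp k_0$ and
$$
|k^{(m)}|\le C6^m\Big(\sum_l\omega_ll^m\Big)k_0\le C^{m+1}(m!)^{1/\gamma}k.
$$
Here we used $l^me^{-l^\gamma/2}\le(2^mm!)^{1/\gamma}$ for finite $\gamma$. This proves Assumption 3.3 and the bound on $V(L)$.

Assumption 3.2(ii) follows from $k\asymp k_0$ when $\nu>0$. When $\nu=0$, it holds because the wide component has weight $0.1<1/4$.

Finally, let $\gamma<\infty$. We have $\hat Q\ge0$, and $\hat Q\ge c$ on $[-1,1]$. Keeping only the term $l=\lfloor|u|\rfloor+1$ gives $\hat k(u)\ge c\exp(-C|u|^\gamma)$. Also $\hat k\ge1/8$ on a fixed neighborhood of zero, by Assumption 3.2(ii). Hence Assumption 3.2(iii) holds for large $C_0$. ∎

## Appendix D. Proof of Theorem 4.1

**Upper bound.** By symmetry, $E[\psi_L(y)\mid z,\lambda]$ is the conditional mean of $\frac12\{\psi_L(\varepsilon+x)-\psi_L(\varepsilon-x)\}$. This quantity equals $x$ when $|\varepsilon|\le L-R$, and its modulus never exceeds $|x|$. Hence
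$$
\|\operatorname{Cov}(\phi(z_{it}),\psi_L(y_{it}))-\theta_t\|\le CP(|\varepsilon_{it}|>L-R)\le CL^{-\nu}.
$$
Moreover, $L^{-2\nu}=L^{2-\nu}/N\le Cv_\nu(L)/N$. By (B.1) with $W=\psi_L(y)$, the sampling error has mean square at most $Cv_\nu(L)/N$. The bound for $\tilde\Pi$ follows from (B.3).

**Lower bound.** For $\nu>2$, use the parametric bound. Let $\nu\le2$. We compare $F^0$ with the matrix $F^1$ of Appendix C, now with $\zeta=c_2\sqrt{v_\nu(L)/N}$.

In both models, add $\rho w_{it}$ to the reference intercept. Here $\rho$ is small and the $w_{it}$ are i.i.d. fair signs, independent of the reference series. For small $\rho$ and $c_2$, Assumption 3.1 holds. For $t<T$, use independent standard normal errors in both models.

Condition on the reference series. At date $T$, observing the return is equivalent to observing
$$
Y=w+d+\varepsilon/\rho,
$$
where $d=0$ under $F^0$ and $d=\zeta\beta^0_{iT}/\rho$ under $F^1$. We now specify the joint law of $(w,\varepsilon)$.

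Let $\Sigma=\{L\}$ if $\nu<2$. If $\nu=2$, let $\Sigma$ be the set of powers of two in $[L^{1/2},L]$. Put $m=\#\Sigma$. Draw a label $\sigma\in\Sigma\cup\{0\}$, with probabilities $p_\sigma=c_1\sigma^{-\nu}$ for $\sigma\in\Sigma$ and $p_0=1-\sum_\Sigma p_\sigma$.

- If $\sigma=0$, draw $Y$ uniformly on $[-2,2]$, and set $w=\operatorname{sign}(Y-2d)$ and $\varepsilon=\rho(Y-w-d)$. Given $w$, the variable $Y$ is uniform on an interval with midpoint $w+d$, so $\varepsilon$ is symmetric. Here $w$ has mean $-d$.
- If $\sigma\in\Sigma$, draw a sign $w$ with mean $b_\sigma=p_0d/(mp_\sigma)$. Independently draw $\varepsilon/\rho\sim N(0,\sigma^2)$.

If $c_2$ is small relative to $c_1$ and $\rho$, then $|d|<1$ and $|b_\sigma|\le1$. Averaging over $\sigma$ shows that $w$ is a fair sign for every $d$, and that $\varepsilon$ is symmetric given $w$. For $s\ge1$,
$$
P(|\varepsilon|>C_0s)\le Cc_1\sum_{\sigma\in\Sigma}\sigma^{-\nu}\min\{1,(\sigma/s)^3\}\le Cc_1s^{-\nu}.
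$$
Thus both models lie in $\mathcal S(\nu)$ when $c_1$ is small.

Reveal $\sigma$ as well; its law is the same in both models. Given $\sigma=0$, the law of $Y$ does not depend on $d$. Given $\sigma\in\Sigma$, it is a mixture of two normal laws. A shift by $d$ moves this mixture by at most $|d|/\sigma$ in Hellinger distance. Changing the mean of $w$ from zero to $b_\sigma$ multiplies the unshifted density by $1+b_\sigma\tanh(Y/\sigma^2)$, which moves it by at most $\sqrt2|b_\sigma|/\sigma$.

Since $mp_\sigma\le1$, the squared Hellinger distance for one asset is at most
$$
C\sum_{\sigma\in\Sigma}p_\sigma\frac{d^2+b_\sigma^2}{\sigma^2}\le\frac{C\zeta^2}{c_1m^2}\sum_{\sigma\in\Sigma}\sigma^{\nu-2}\le\frac{Cc_2^2}{c_1N}.
$$
For small $c_2$, the two laws of the sample are within total variation distance $1/2$. Le Cam's bound and (C.2) give $\mathcal R_N(\mathcal S(\nu))\ge c\zeta^2$. ∎

## Appendix E. Proofs of Theorem 5.1 and Proposition 6.1

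**Proof of Theorem 5.1.** By Weyl's inequality and Assumption 3.1(iv), $\tilde K=K$ whenever $\|\tilde\Theta-\Theta\|<1/\log N$. By Theorems 3.2 and 4.1, $\log^2N\cdot E\|\tilde\Theta-\Theta\|^2\to0$ uniformly over the respective class. Markov's inequality completes the proof. ∎

**Proof of Proposition 6.1.** For a large enough constant, Assumption 3.2 holds for each law in the table. The $t_\nu$ law has tail index $\nu$ and $\gamma=1$, by (C.7). The stable law of index $\nu<2$ has tail index $\nu$ and $\gamma=\nu$. The normal law has every tail index and $\gamma=2$. Theorem 3.2 gives the upper bounds.

For normal errors, the lower bound is the parametric one. The other densities satisfy $k(x)\asymp(1+|x|)^{-1-\nu}$; for stable laws see Blumenthal and Getoor (1960, Theorem 2.1). So Assumption 3.3(i) holds and $V(L)\asymp v_\nu(L)$.

To check Assumption 3.3(ii), write $k(x)=E[S^{-1/2}\varphi(xS^{-1/2})]$, where $\varphi$ is the standard normal density. For Student errors, $S=\nu/\chi_\nu^2$. For stable errors, $Ee^{-sS/2}=\exp(-s^{\nu/2})$. The respective negative moments are
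$$
ES^{-q}=\Big(\frac2\nu\Big)^q\frac{\Gamma(\nu/2+q)}{\Gamma(\nu/2)}\qquad\text{and}\qquad ES^{-q}=2^{-q}\,\frac{\Gamma(1+2q/\nu)}{\Gamma(1+q)}.
$$
By Stirling's formula, $ES^{-(m+1)/2}\le C^{m+1}(m!)^{1/\gamma-1/2}$, with $\gamma=1$ and $\gamma=\nu$ respectively.

Cramér's inequality (Abramowitz and Stegun, 1964, 22.14.17) gives $|\varphi^{(m)}(x)|\le\sqrt{m!}\,e^{-x^2/4}$. Splitting the expectation at $S=1$, we obtain
$$
|k^{(m)}(x)|\le\sqrt{m!}\,\Big\{\sqrt{2\pi}\,k(x/\sqrt2)+e^{-x^2/4}ES^{-(m+1)/2}\Big\}\le C^{m+1}(m!)^{1/\gamma}k(x).
$$
Since $\mathcal M(k,\rho)\subset\mathcal P_k$, Theorem 3.3(A) gives the lower bounds. ∎
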